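\documentclass[journal]{IEEEtran}
\usepackage{geometry,amsmath,amssymb,amsthm,array,cite,algorithm,algpseudocode}
\def\eps{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\newcommand{\err}{\operatorname{err}}
\newcommand{\herr}{\widehat{\operatorname{err}}}
\newcommand{\conv}{\operatorname{conv}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}
\onecolumn
\title{Differentially Private Classification for All Fairness Constraints at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a differentially private model can be trained before the fairness requirement is known, without losing accuracy or using more data. For any finite class $\cH$, we give one $\eps$-differentially private release that matches, up to error $O(\alpha)$, the best randomized classifier of $\cH$ under every Lipschitz constraint on group-wise confusion matrices. Enforcing a constraint requires no further access to the data, and the sensitive attribute need not be available at test time. For fixed numbers of groups and labels, the release uses $\tO(d/\alpha^2+d/(\alpha\eps)+1/(\alpha^2\eps))$ samples, where $d=\log|\cH|$. Unless both $\alpha$ and $\eps$ are below $1/d$, this is, up to logarithms, the worst-case cost of a single private classifier with no fairness constraint. The result follows from a general theorem: the privacy cost of solving many classification problems at once is polynomial in the linear rank of their losses and only logarithmic in their number. We also prove that neither releasing one model of $\cH$ per objective nor releasing a multiaccurate predictor can attain this rate. The algorithms are not computationally efficient.
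\end{abstract}

\section{Introduction}
Differential privacy (DP) \cite{dmns} is paid for when a model is trained. A fairness requirement is often chosen later, and it may be revised or differ from one user of the model to the next. This makes it attractive to train privately first and to enforce fairness by post-processing. Ghoukasian and Asoodeh \cite{ga} develop this order of operations. They train one private classifier per group and then flip a nearly minimal fraction of its predictions to reach statistical parity.

Few flips do not imply good accuracy, a limitation of post-processing hard labels that goes back to \cite{wgos}. For example, take two groups of equal size, each with two equally likely types. Let the probabilities of a positive label be $1$ and $0.6$ in one group, and $0$ and $0.4$ in the other. Both Bayes classifiers are constant, so every way of flipping them to reach parity has error $0.5$. Accepting the better type in each group is fair and has error $0.3$. The private stage must therefore release more than one classifier per group. In fact it must prepare for a continuum of objectives, and privacy loss ordinarily grows with the number of problems solved. This leads to our question: \emph{does putting privacy first have an inherent statistical price?}

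One line of work studies private fair learning directly. In-processing methods compete with the best fair classifier in a class, but they fix the constraint before training \cite{jag,alabi}. The guarantees of private post-processing methods are relative to the base model \cite{ga,jag}, concern fairness \cite{say}, or depend on having a good estimate of the Bayes regression function \cite{xian,xueyu}. A second line, \emph{omniprediction}, builds without privacy one predictor that serves many losses \cite{omni,lossoi,gt,nr,hty} and constraints \cite{hlry}. Most constructions pass through multiaccuracy or a stronger property \cite{hkrr,lossoi,deccal}, although omniprediction does not require it \cite{gt,cgk}. The rank of a loss family already plays a role there \cite{rank}. A third line solves many learning problems privately, either by composition or by query release, whose cost involves the size of the domain \cite{bns16,ullman}.

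These works suggest two routes. One can release a private model from the class for each objective, or one can release a private multiaccurate predictor. We show that both routes are polynomially worse than learning one classifier, and that a third route is not (Table~\ref{tab}). To our knowledge, no earlier method attains the rate of a single private classifier for all objectives at once. Our contributions are as follows:
\begin{itemize}
\item We prove lower bounds for both routes, and we record that some polynomial dependence on the rank of the losses is unavoidable (Proposition~\ref{prop:lower}).
\item We give an $\eps$-DP algorithm that learns an $\alpha$-optimal classifier for every loss in a family $\cL$ of rank $k$, from
\[
\tO\Big(k^3\log(|\cH||\cL|)\Big(\frac1{\alpha^2}+\frac1{\alpha\eps}\Big)\Big)
\]
samples (Theorem~\ref{thm:main}). The bound holds for every distribution, does not depend on the domain, and covers multi-class prediction. This is our main technical result.
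\item We deduce that one private release supports every Lipschitz fairness constraint on confusion matrices, at every tolerance, with nearly optimal accuracy (Theorem~\ref{thm:fair}). Groups may overlap, their sizes need not be public, and privacy covers all features.
\end{itemize}

\begin{table}[t]
\caption{Routes to $\alpha$-optimal classifiers for all losses of a fixed rank $k$ under $\eps$-DP ($d=\log|\cH|$)}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
\textbf{What is released} & \textbf{Privacy term in the sample size} & \textbf{Source}\\\hline
One classifier, for one loss only & $\Theta(d/(\alpha\eps))$ & \cite{mt,bns19}\\\hline
One mixture of $\cH$ per loss & at least $d\,\alpha^{-\Omega(k)}/\eps$ & Proposition~\ref{prop:lower}\\\hline
A multiaccurate predictor & $\Omega(d/(\alpha^2\eps))$ & Proposition~\ref{prop:lower}\\\hline
This work & $\tO(d/(\alpha\eps))$ & Theorem~\ref{thm:main}\\\hline
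\end{tabular}
\end{table}

\section{Notation and Basic Definitions}
A record is a pair $(X,Z)\in\cX\times\cZ$ with distribution $\mu$. The part $X$ is visible at test time, and $Z$ holds everything else. Typically $Z=(A,Y)$, where $A$ is the sensitive attribute and $Y$ is the target. If classifiers may use $A$, it is included in $X$ as well. A classifier is a map $\cX\to[L]$ with $L\ge2$, and we write binary predictions as $0$ and $1$. We fix a finite class $\cH$ of classifiers, set $d=\log|\cH|$, and write $\conv(\cH)$ for its randomized mixtures. A dataset $D$ has $n$ records, and $\hE$ denotes the average over $D$. All maps are measurable. Throughout, $\alpha,\eta\in(0,1/2]$ and $\eps\in(0,1]$. The notation $\tO$ hides powers of $\log(kL/(\alpha\eta))$.

\begin{definition}[Differential privacy \cite{dmns}]
A mechanism $M$ is $\eps$-DP if $\mathbb P(M(D)\in S)\le e^\eps\,\mathbb P(M(D')\in S)$ for every event $S$ and all datasets $D,D'$ that differ in one record.
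\end{definition}

\begin{definition}[Rank and menus]
A loss is a map $\ell:\cX\times[L]\times\cZ\to[0,1]$. We write $\err_\ell(f)=\E\,\ell(X,f(X),Z)$, and $\herr_\ell(f)$ for its empirical version. The \emph{rank} of a family $\cL$ of losses is the dimension of the span of the functions $z\mapsto\ell(x,b,z)$, over all $\ell\in\cL$, $x\in\cX$ and $b\in[L]$. A \emph{menu} is a collection of classifiers $(f_\ell)_{\ell\in\cL}$. It is \emph{$\alpha$-optimal} if
\[
\err_\ell(f_\ell)\le\min_{h\in\cH}\err_\ell(h)+\alpha\qquad\text{for all }\ell\in\cL .
\]
\end{definition}
The rank is at most $|\cZ|$. For instance, every family of losses has rank at most four when $A$ and $Y$ are binary.

\begin{definition}[Profile]
Given statistics $\phi_1,\dots,\phi_k:\cZ\to[0,1]$, the \emph{profile} of a possibly randomized classifier $f$ is the matrix $c(f)\in[0,1]^{L\times k}$ with entries $c_{b,i}(f)=\E[\one\{f(X)=b\}\phi_i(Z)]$.
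\end{definition}
For $G$ possibly overlapping groups and $L$ labels, take the indicators of the events $\{Y=y\}$ and $\{A\in\text{group }a,\ Y=y\}$. Then $k=(G+1)L$, and the profile lists the overall and group-wise confusion matrices. It determines the error rate, the statistical parity gap and the equalized odds gap \cite{hps}.

\section{Main Results}
Section~\ref{sec:noprivacy} reduces the construction of a menu to a small number of local searches over bounded potentials. Section~\ref{sec:privacy} carries out these searches privately, and Section~\ref{sec:fair} applies the result to fairness. All proofs are in the appendix.

We begin with lower bounds. For a binary target $Y$, a predictor $p:\cX\to[0,1]$ is \emph{$\alpha$-multiaccurate} if $|\E[h(X)(Y-p(X))]|\le\alpha$ for all $h\in\cH$ \cite{hkrr}.

\begin{proposition}\label{prop:lower}
Let $k\ge1$ and $m\ge2$ be integers and let $\alpha\le1/15$. Consider $\eps$-DP algorithms that receive $n$ i.i.d.\ records and succeed with probability at least $3/4$ for every $\mu$. Below, $L=2$ and the losses do not depend on $x$.
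\begin{enumerate}
\item For some class of size $2^m$ and some family of rank at most $k+1$, an $\alpha$-optimal menu requires $n=\Omega(km/(\alpha\eps))$.
\item Suppose $M=\lfloor(24k\alpha)^{-1/2}\rfloor\ge2$. For some class of size $2^mM^k$ and some family of $M^k$ losses of rank at most $k+2$, an $\alpha$-optimal menu given as mixtures of members of $\cH$ requires $n=\Omega(M^km/(\alpha\eps))$.
\item For some class of size at most $2^m/\alpha^2$, an $\alpha$-multiaccurate predictor requires $n=\Omega(m/(\alpha^2\eps))$.
\end{enumerate}
\end{proposition}
The first part is essentially the parity lower bound of \cite{bns16}. The other two parts say that an optimal method must leave the class $\cH$ and must avoid learning the correlations between $\cH$ and the target.

\subsection{Learning a Menu Without Privacy}\label{sec:noprivacy}
Let $\cL$ be a finite family of rank $k\ge1$, and let $F$ be the span in the definition of rank, with the supremum norm. Without privacy one could minimize each loss separately. We describe instead a procedure whose only accesses to the data can be made private cheaply.

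\emph{A lattice of loss differences.} By Auerbach's lemma, $F$ has a basis $e_1,\dots,e_k$ of unit vectors such that $|a_i|\le\|\sum_ja_je_j\|_\infty$ for all coefficients $a$ and all $i$. Let $q=\lceil8k/\alpha\rceil$ and let $\Lambda$ be the set of integer combinations of $e_1/q,\dots,e_k/q$. Rounding coefficients replaces each function $\ell(x,b,\cdot)$ by some $\tilde\ell(x,b,\cdot)\in\Lambda$ at distance at most $k/(2q)\le\alpha/16$. Define
\[
S_j=\{u\in\Lambda:\|u\|_\infty\le2j\},\qquad\Theta=S_1 .
\]
The difference of any two rounded functions lies in $\Theta$. Let $\rho$ be the least $j\ge1$ with $|S_j|\le2|S_{j-1}|$, and let $T=\lfloor4\log|\Theta|\rfloor+1$.

For $u\in K\subseteq\Lambda$, we say that \emph{$u$ decides $\theta$ in $K$} if $u+\theta\in K$ or $u-\theta\in K$. The \emph{verdict} is $0$ if $u+\theta\in K$, and $1$ otherwise. The following lemma is the key to the construction.

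\begin{lemma}\label{lem:core}
Both $\rho$ and $T$ are $O(k\log(k/\alpha))$. For every $O\subseteq\Theta$ there is a nonempty set $K(O)\subseteq S_\rho$ such that every $u\in K(O)$ decides at least $|O|/4$ elements of $O$ in $K(O)$.
\end{lemma}
We fix such a set $K(O)$, and a starting point in it, for every $O$.

\emph{The search problem.} Think of $\theta\in\Theta$ as the loss saved by choosing option $1$ over option $0$. Each point $x$ has a set $O(x)\subseteq\Theta$ of comparisons that are still open. A \emph{state} is a map $u$ with $u(x)\in K(O(x))$ for all $x$, and the initial state assigns the starting points. Each $u(x)$ is a function on $\cZ$, whose value at $z$ we write as $u(x)[z]$. The \emph{potential} of a state is
\begin{equation}\label{eq:potential}
\Phi_D(u)=\hE\big[u(X)[Z]\big],\qquad\text{where }|u(x)[z]|\le2\rho .
\end{equation}
A \emph{test} is a pair of maps $g:\cX\to\{0,1\}$ and $v:\cX\to\Theta$. It represents a competitor who faces the comparison $v(x)$ and chooses $g(x)$. Each test defines a \emph{move}. At every $x$ where $v(x)\in O(x)$ and $u(x)$ decides $v(x)$ in $K(O(x))$, with verdict $s$, the move sets
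\begin{equation}\label{eq:move}
u(x)\leftarrow u(x)+(g(x)-s)\,v(x).
\end{equation}
Other points are unchanged. By the definition of the verdict, the result is again a state. A state is \emph{$\tau$-stable} if no move increases $\Phi_D$ by more than $\tau$.

The increase caused by \eqref{eq:move} is exactly the competitor's advantage over the verdicts, on the points where its comparison is decided. Stability thus certifies the verdicts against all competitors at once. Privacy requires a bounded potential, so some states lie on the boundary of $K(O(x))$, where many comparisons remain undecided. Lemma~\ref{lem:core} guarantees that even the worst state decides a quarter of the open comparisons. Hence $T$ searches decide all of them. This shrinking of the open set is in the spirit of the inference arguments of \cite{klmz}.

To handle $L$ labels we use a knockout tournament, as in the filter tree of \cite{blr}. Fix a complete binary tree of height $r=\lceil\log_2L\rceil$ whose leaves carry labels, with one designated leaf for each label. Algorithm~\ref{alg:menu} computes a winner $b_\ell(x,\nu)$ at every node $\nu$.

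\begin{algorithm}[t]
\caption{Menu for a Low-Rank Family of Losses}
\label{alg:menu}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Class $\cH$, family $\cL$, accuracy $\alpha$, dataset $D$
\Statex \textbf{Output:} Classifiers $(f_\ell)_{\ell\in\cL}$
\State For every leaf $\nu$, let $b_\ell(x,\nu)$ be its label
\For{$i=1,\dots,r$}
\State For every node $\nu$ of height $i$, with children $\nu_0,\nu_1$, let
\Statex \hspace{3em}$\theta_\ell(x,\nu)=\tilde\ell(x,b_\ell(x,\nu_0),\cdot)-\tilde\ell(x,b_\ell(x,\nu_1),\cdot)$
\State For $h\in\cH$, let $\nu^h(x)$ be the ancestor at height $i$ of the designated leaf of $h(x)$
\State Let $g_h(x)\in\{0,1\}$ index the child of $\nu^h(x)$ that leads to this leaf
\State Form the tests $(g_h,v_{h,\ell})$ for $h\in\cH$ and $\ell\in\cL$, where $v_{h,\ell}(x)=\theta_\ell(x,\nu^h(x))$
\State Set $O(x)=\Theta$ for all $x$
\For{$t=1,\dots,T$}
\State Find a stable state $u$ for these tests and the sets $O(x)$\label{line:search}
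\State For each $\theta\in O(x)$ that $u(x)$ decides in $K(O(x))$, let $\sigma(x,\theta)$ be the verdict
\State Remove all these $\theta$ from $O(x)$
\EndFor
\State For every node $\nu$ of height $i$, set $b_\ell(x,\nu)=b_\ell(x,\nu_s)$ with $s=\sigma(x,\theta_\ell(x,\nu))$
\EndFor
\Statex \textbf{return} $f_\ell(x)=b_\ell(x,\text{root})$ for every $\ell\in\cL$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:reduction}
Algorithm~\ref{alg:menu} is well defined for any choice of states in line~\ref{line:search}. If all $rT$ states are $\tau$-stable, then
\[
\herr_\ell(f_\ell)\le\herr_\ell(h)+rT\tau+\alpha/8\qquad\text{for all }h\in\cH\text{ and }\ell\in\cL .
\]
\end{theorem}

\subsection{Learning a Menu With Privacy}\label{sec:privacy}
Only line~\ref{line:search} reads the data. A greedy search may take order $\rho/\tau$ moves, and paying for each move would destroy the rate. Algorithm~\ref{alg:search} instead draws the whole sequence of moves with one use of the exponential mechanism \cite{mt}, under a prior that penalizes length.

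\begin{algorithm}[t]
\caption{Private Local Search}
\label{alg:search}
\begin{algorithmic}[1]
\Statex \textbf{Input:} An initial state and $N$ moves, all independent of $D$; a budget $\eps_0$; a potential $\Phi_D(u)=\hE\,\psi(u,X,Z)$, where $\psi$ takes values in an interval of length $B$
\Statex \textbf{Output:} A finite word over $[N]$ and the state it reaches
\State For a word $w$ of length $|w|\ge0$, let $u_w$ be the state obtained by applying its moves in order
\State Sample $w$ with probability proportional to $(2N)^{-|w|}\exp\big(n\eps_0\Phi_D(u_w)/(2B)\big)$
\Statex \textbf{return} $w$ and $u_w$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
Algorithm~\ref{alg:search} is $\eps_0$-DP. For every $D$ and $\eta_0\in(0,1)$, with probability at least $1-\eta_0$, its output is $\tau$-stable for
\[
\tau=\frac{2B\log(2N/\eta_0)}{n\eps_0}.
\]
\end{lemma}
This is the error of selecting a single move. It does not depend on how many moves are needed to reach stability.

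\begin{theorem}\label{thm:main}
Let $\cL$ be a finite family of rank $k$. For a sufficiently large absolute constant $C$, define
\[
n_*=Ck^3\log^3(k/\alpha)\,\log^2(L)\,\log\frac{|\cH||\cL|kL}{\alpha\eta}.
\]
Run Algorithm~\ref{alg:menu}, implementing each search by Algorithm~\ref{alg:search} with budget $\eps_1/(rT)$, where $\eps_1\le\eps$.
\begin{itemize}
\item (Privacy guarantee) The entire menu is $\eps$-DP.
\item (Empirical guarantee) Take $\eps_1=\eps$. For every dataset with $n\ge n_*/(\alpha\eps)$, with probability at least $1-\eta$, the menu is $\alpha$-optimal for the empirical distribution.
\item (Population guarantee) Take $\eps_1=\min\{\eps,\alpha/16\}$. If $D$ consists of
\[
n\ge n_*\Big(\frac1{\alpha^2}+\frac1{\alpha\eps}\Big)
\]
i.i.d.\ records from $\mu$, then with probability at least $1-\eta$ the menu is $\alpha$-optimal for $\mu$.
\end{itemize}
\end{theorem}
The release consists of $rT$ words. To classify a new point, one replays them at that point. The family of all losses that do not depend on $x$ and lie in a given $k$-dimensional space has an $\alpha$-net of logarithmic size $O(kL\log(1/\alpha))$, so the theorem covers this infinite family too.

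For fixed $k$ and $L$, the resulting rate $\tO(d/\alpha^2+d/(\alpha\eps))$ is optimal up to logarithms. Indeed, for the class of parities, a single loss already requires $\Omega(d/\alpha^2)$ samples by the agnostic VC lower bound \cite{ssbd}, and $\Omega(d/(\alpha\eps))$ samples by Proposition~\ref{prop:lower}. On the instance in the second part of that proposition, Theorem~\ref{thm:main} replaces an exponential dependence on $k$ by a polynomial one.

For $L=2$, the class need not be finite. Beimel, Nissim and Stemmer \cite{bns19} show that a class is learnable under pure DP exactly when its representation dimension $d_R$ is finite. They also show that there is then a random finite class $\cH'$, independent of the data, with $\log|\cH'|\le(d_R+1)\operatorname{polylog}(1/(\alpha\beta))$ and the following property. For each $h\in\cH$ and each distribution, with probability at least $1-\beta$, some member of $\cH'$ disagrees with $h$ on mass at most $\alpha$. Apply this with $\beta=\eta/|\cL|$ to a near-minimizer of each loss, and run Theorem~\ref{thm:main} on $\cH'$. The population guarantee follows for every such class, with $d_R$ in place of $d$ up to logarithmic factors.

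\subsection{Fair Post-Processing}\label{sec:fair}
A menu for all linear functions of the profile approximately contains every profile attainable in $\conv(\cH)$. If we also publish the profiles of the menu entries, a user can solve any constrained problem offline.

\begin{theorem}\label{thm:fair}
Fix statistics $\phi_1,\dots,\phi_k$. There is an $\eps$-DP algorithm that, given
\[
n=\tO\Big(k^3(d+kL)\Big(\frac1{\alpha^2}+\frac1{\alpha\eps}\Big)+\frac{k^3L}{\alpha^2\eps}\Big)
\]
i.i.d.\ records, releases finitely many classifiers $f_\lambda$ and matrices $\hat c_\lambda\in[0,1]^{L\times k}$. For a probability vector $p$, write $f_p$ and $\hat c_p$ for the corresponding mixtures. With probability at least $1-\eta$, the following holds simultaneously for all $\kappa>0$, all functions $\mathrm{Err},\Delta:[0,1]^{L\times k}\to\mathbb R$ that are $\kappa$-Lipschitz in the entrywise maximum norm, and all $\gamma$ for which
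\[
\mathrm{OPT}=\min\{\mathrm{Err}(c(h)):h\in\conv(\cH),\ \Delta(c(h))\le\gamma\}
\]
is feasible. The problem of minimizing $\mathrm{Err}(\hat c_p)$ subject to $\Delta(\hat c_p)\le\gamma+2\kappa\alpha$ is feasible, and every solution $p$ satisfies:
\begin{itemize}
\item (Fairness guarantee) $\Delta(c(f_p))\le\gamma+3\kappa\alpha$.
\item (Utility guarantee) $\mathrm{Err}(c(f_p))\le\mathrm{OPT}+3\kappa\alpha$.
\end{itemize}
\end{theorem}
Consider the setting of \cite{ga}, with binary $A$ and $Y$. Take the four indicators of the values of $(A,Y)$ as statistics, and suppose both groups have mass at least $p_{\min}$. Let $\mathrm{Err}$ be the error rate, and let $\Delta$ be the statistical parity gap with its denominators clipped below at $p_{\min}$. The clipping does not affect true profiles, and $\kappa=O(1/p_{\min})$. The same release also serves equal opportunity and equalized odds, provided the events on which they condition have mass bounded below. Its sample size is
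\[
\tO\Big(\frac d{\alpha^2}+\frac d{\alpha\eps}+\frac1{\alpha^2\eps}\Big).
\]
The last term pays only for publishing the matrices, and it is dominated by the others when $\max\{\alpha,\eps\}\ge1/d$. In that range, choosing the constraint after the release costs at most logarithmic factors over the worst-case cost of unconstrained private learning. The classifiers read only $X$, so the theorem applies whether or not $A$ is available at test time.

These results concern sample complexity, and we report no experiments. We know no efficient implementation of Algorithm~\ref{alg:search}. The release is a menu, which is a weaker format than the single probability vector required in omniprediction. We do not know the optimal exponent of $k$ in the privacy term, which lies between $1$ and $3$, or whether the last term above is necessary.

\appendix
The proofs appear in the order of the statements.

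\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use the standard packing argument \cite{ht}. Let $\mu_s=(1-w)P+wP_s$ for $s\in[N]$. Suppose that, for every $s$, an $\eps$-DP algorithm given $n$ records from $\mu_s$ outputs $s$ with probability at least $3/4$. Couple its sample with a sample from $P$ so that they differ in at most $\mathrm{Binomial}(n,w)$ positions. By Markov's inequality, with probability at least $1/2$ the output is $s$ and the samples differ in at most $4wn$ positions. Group privacy then shows that, on a sample from $P$, the output is $s$ with probability at least $e^{-4wn\eps}/2$. Summing over $s$ gives
\begin{equation}\label{eq:packing}
n\ge\frac{\log(N/2)}{4w\eps}.
\end{equation}

\emph{Part 1.} Let $\cX=\{0,1\}^m\cup\{\bot\}$ and $\cZ=\{0,1\}^k$. Let $\cH$ consist of the parities, with value $0$ at $\bot$. The losses $\ell_j(b,z)=\one\{b\ne z_j\}$, $j\in[k]$, have rank at most $k+1$. Let $P$ be the point mass at $(\bot,0)$. For $s=(s_1,\dots,s_k)\in(\{0,1\}^m)^k$, let $P_s$ draw $X$ uniformly from the cube and set $Z_j=\langle s_j,X\rangle\bmod2$. Take $w=5\alpha$.

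An $\alpha$-optimal classifier for $\ell_j$ disagrees with the parity $s_j$ on at most a fifth of the cube. Distinct parities disagree on half of it, so the menu determines $s$. Apply \eqref{eq:packing} with $N=2^{km}$.

\emph{Part 2.} Let $I=[M]^k$, $\cX=([k]\times[M])\cup[2^m]^I$ and $\cZ=([k]\times[M])\cup\{\star\}$. For $t\in I$ and $a\in[2^m]$, define
\[
h_{t,a}(j,i)=\one\{i\le t_j\},\qquad h_{t,a}(s)=\one\{s_t=a\}\quad\text{for }s\in[2^m]^I .
\]
The losses are $\ell_t(b,z)=(1+b\,\xi_t(z))/2$, where $\xi_t(j,i)=(i-t_j-1/2)/M$ and $\xi_t(\star)=-1$. They are spanned by $k+2$ functions: the indicator of $\star$, the indicator of each value of $j$, and the coordinate $i$ extended by zero at $\star$.

Let $P$ draw $X=Z$ uniformly from $[k]\times[M]$, and let $P_s$ be the point mass at $(s,\star)$. Take $w=6\alpha\le1/(4kM^2)$. Under $\mu_s$, the classifier $h_{t,s_t}$ minimizes $\ell_t$ at every point of the support. A classifier $h_{t,a}$ with $a\ne s_t$ has excess loss $w/2$. A classifier $h_{t',a}$ with $t'\ne t$ makes the wrong prediction at some $(j,i)$, so its excess loss is at least
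\[
\frac{1-w}{kM}\cdot\frac1{4M}\ge\frac w2=3\alpha .
\]
An $\alpha$-optimal mixture for $\ell_t$ therefore puts weight at least $2/3$ on $h_{t,s_t}$, and the menu determines $s$. Apply \eqref{eq:packing} with $N=2^{mM^k}$.

\emph{Part 3.} Let $J$ be the largest odd integer not exceeding $1/(200\alpha^2)$. Let $X$ be uniform on $\{0,1\}^{J\times2^m}$ and let $\cH$ consist of its coordinates. For $s\in[2^m]^J$, let $Y$ be the majority of $X_{1,s_1},\dots,X_{J,s_J}$. Then $\E[X_{j,a}Y]=1/4$ for $a\ne s_j$, whereas
\[
\E[X_{j,s_j}Y]-\frac14=\frac14\binom{J-1}{(J-1)/2}2^{-(J-1)}\ge\frac1{4\sqrt{2J}}>2\alpha .
\]
The law of $X$ is known, so the numbers $\E[X_{j,a}p(X)]$ can be computed from $p$. If $p$ is $\alpha$-multiaccurate, they determine $s$. Apply \eqref{eq:packing} with $w=1$ and $N=2^{mJ}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
The Auerbach property gives $|S_j|\le(4jq+1)^k$, which bounds $T$. Let $y=5kq$ and $J=3k\lceil\log_2y\rceil$. If $|S_j|>2|S_{j-1}|$ for all $j\le J$, then
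\[
2^J<|S_J|\le(5Jq)^k=(3y\lceil\log_2y\rceil)^k\le y^{3k}\le2^J,
\]
a contradiction. Hence $\rho\le J=O(k\log(k/\alpha))$.

For $O=\emptyset$, take $K(O)=\{0\}$. Otherwise we use the classical deletion argument that finds a subgraph of large minimum degree. Call $(u,\theta)$ an \emph{edge} of a set $K$ if $\theta\in O$ and both $u$ and $u+\theta$ belong to $K$. Since $S_{\rho-1}+\Theta\subseteq S_\rho$, the set $S_\rho$ has at least
\[
|S_{\rho-1}||O|\ge|S_\rho||O|/2
\]
edges. Start from $K=S_\rho$. While some $u\in K$ decides fewer than $|O|/4$ elements of $O$ in the current set $K$, delete one such $u$. Every edge destroyed by this deletion has the form $(u,\theta)$ or $(u-\theta,\theta)$ for some $\theta$ that $u$ decides. Thus each deletion destroys fewer than $|O|/2$ edges. Deleting all points would destroy fewer than $|S_\rho||O|/2$ edges in total, which is impossible. The process therefore stops at a nonempty set with the required property.
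\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Fix a height $i$. By Lemma~\ref{lem:core}, each round multiplies $|O(x)|$ by at most $3/4$, whatever state is chosen. Since $(3/4)^T|\Theta|<1$, each $\theta\in\Theta$ receives its verdict $\sigma(x,\theta)$ in exactly one round. The algorithm is thus well defined.

Fix $h$ and $\ell$, and write $g=g_h$ and $v=v_{h,\ell}$. Let $E_t$ be the set of points $x$ at which $v(x)$ receives its verdict in round $t$. Apply the move of the test $(g,v)$ to the state chosen in that round. By \eqref{eq:potential} and \eqref{eq:move}, the potential increases by exactly
\[
\hE\Big[\one\{X\in E_t\}\,\big(g(X)-\sigma(X,v(X))\big)\,v(X)[Z]\Big].
\]
By stability, this is at most $\tau$. The sets $E_1,\dots,E_T$ partition $\cX$, so
\begin{equation}\label{eq:height}
\hE\Big[\big(g(X)-\sigma(X,v(X))\big)\,v(X)[Z]\Big]\le T\tau .
\end{equation}

Let $a_i(x)$ be the winner for $\ell$ at the ancestor of height $i$ of the designated leaf of $h(x)$. Then $a_0=h$ and $a_r=f_\ell$. At height $i$, the label $a_{i-1}(x)$ is the winner of child $g(x)$, and $a_i(x)$ is the winner of child $\sigma(x,v(x))$. The function $v(x)$ is the rounded loss of the winner of child $0$ minus that of child $1$. Therefore
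\[
\tilde\ell(x,a_i(x),z)-\tilde\ell(x,a_{i-1}(x),z)=\big(g(x)-\sigma(x,v(x))\big)\,v(x)[z].
\]
Summing \eqref{eq:height} over the $r$ heights gives $\hE[\tilde\ell(X,f_\ell(X),Z)-\tilde\ell(X,h(X),Z)]\le rT\tau$. Replacing $\tilde\ell$ by $\ell$ costs at most $2\cdot\alpha/16$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Let $W_D(w)$ be the weight of the word $w$. There are $N^j$ words of length $j$ and the potential is bounded, so the total weight is finite. Replacing a record changes $\Phi_D(u_w)$ by at most $B/n$. It thus changes each weight, and the total weight, by a factor of at most $e^{\eps_0/2}$. This proves privacy.

Call $w$ \emph{bad} if $u_w$ is not $\tau$-stable. For each bad $w$, append a move that increases the potential by more than $\tau$, and call the resulting word $w^+$. Then
\[
\frac{W_D(w^+)}{W_D(w)}\ge\frac1{2N}\exp\Big(\frac{n\eps_0\tau}{2B}\Big)=\frac1{\eta_0}.
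\]
The map $w\mapsto w^+$ is injective, because deleting the last letter recovers $w$. Hence
\[
\sum_{w\text{ bad}}W_D(w)\le\eta_0\sum_{w\text{ bad}}W_D(w^+)\le\eta_0\sum_wW_D(w).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Privacy.} The states and moves of each search are determined by $\cH$, $\cL$, $\alpha$ and the earlier words. By Lemma~\ref{lem:search} and adaptive composition, the list of $rT$ words is $\eps_1$-DP. The menu is a function of this list.

\emph{Empirical guarantee.} Apply Lemma~\ref{lem:search} with $B=4\rho$, $N=|\cH||\cL|$, $\eps_0=\eps_1/(rT)$ and $\eta_0=\eta/(2rT)$. With probability at least $1-\eta/2$, all states are $\tau$-stable, where
\[
rT\tau=\frac{8\rho\,r^2T^2}{n\eps_1}\log\frac{4rT|\cH||\cL|}{\eta}.
\]
By Lemma~\ref{lem:core}, for large enough $C$ this is at most $3\alpha/8$ whenever $n\ge n_*/(16\alpha\eps_1)$. That condition holds under the hypotheses of both guarantees. Theorem~\ref{thm:reduction} then gives
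\begin{equation}\label{eq:empirical}
\herr_\ell(f_\ell)\le\min_{h\in\cH}\herr_\ell(h)+\alpha/2\qquad\text{for all }\ell\in\cL .
\end{equation}

\emph{Population guarantee.} We use the fact that privacy implies generalization \cite{dfh}, and include the short argument. The output $o$, a list of words, ranges over a countable set. Conditionally on $o$ and on the first $i-1$ records, the law of the $i$th record has density
\[
\frac{\mathbb P(o\mid\text{first }i\text{ records})}{\mathbb P(o\mid\text{first }i-1\text{ records})}\in[e^{-\eps_1},e^{\eps_1}]
\]
with respect to $\mu$. Given $o$, the classifier $f_\ell$ is fixed. The conditional mean of its loss on the $i$th record is therefore within $e^{\eps_1}-1\le\alpha/8$ of $\err_\ell(f_\ell)$. The Azuma--Hoeffding inequality, applied conditionally on $o$, gives
\[
\mathbb P\big(|\herr_\ell(f_\ell)-\err_\ell(f_\ell)|>\alpha/4\big)\le2e^{-n\alpha^2/32}.
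\]
By Hoeffding's inequality, the same bound holds for a fixed minimizer $h_\ell\in\cH$ of $\err_\ell$. The union of these $2|\cL|$ events has probability at most $\eta/2$. Outside this union, \eqref{eq:empirical} gives $\err_\ell(f_\ell)\le\err_\ell(h_\ell)+\alpha$ for all $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
Put $\beta=\alpha/3$ and split the dataset into two halves by position.

\emph{Step 1: the menu.} Take a $\beta$-net of the unit $\ell_1$ ball of $\mathbb R^{L\times k}$, in the $\ell_1$ norm, of size at most $(3/\beta)^{kL}$. For $\lambda$ in the net, define
\[
\ell_\lambda(b,z)=\frac12\Big(1+\sum_i\lambda_{b,i}\phi_i(z)\Big).
\]
These losses have rank at most $k+1$, and $\err_{\ell_\lambda}(f)=(1+\langle\lambda,c(f)\rangle)/2$. Apply Theorem~\ref{thm:main} to the first half, with accuracy $\beta$ and failure probability $\eta/3$. On success, $\langle\lambda,c(f_\lambda)-c(h)\rangle\le2\beta$ for all $\lambda$ in the net and all $h\in\conv(\cH)$.

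Now let $\|\lambda'\|_1\le1$ and let $\lambda$ be a nearest net point. Profiles have entries in $[0,1]$, so $\langle\lambda',c(f_\lambda)-c(h)\rangle\le3\beta$. By the minimax theorem, for every $h\in\conv(\cH)$,
\begin{equation}\label{eq:contain}
\min_p\|c(f_p)-c(h)\|_\infty=\max_{\|\lambda'\|_1\le1}\min_\lambda\langle\lambda',c(f_\lambda)-c(h)\rangle\le\alpha .
\end{equation}

\emph{Step 2: a finite universe.} Let the \emph{type} of $x$ be the list of the values $u(x)\in S_\rho$ in the $rT$ searches. The type determines the successive sets $O(x)$ and all verdicts at $x$. Since the losses do not depend on $x$, it also determines every prediction $f_\lambda(x)$.

Map each record of the second half to its type, together with the vector $\phi(Z)$ rounded down to multiples of $\beta$. The images lie in a set $U$ that is fixed in advance, with
\[
\log|U|\le rT\log|S_\rho|+k\log(1+1/\beta)=\tO(k^2).
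\]
For each $(\lambda,b,i)$, the product of $\one\{f_\lambda(X)=b\}$ and the rounded $\phi_i(Z)$ is a function $\chi:U\to[0,1]$. We set it to zero on types that do not occur in $\cX$. Let $Q$ consist of these functions and their complements $1-\chi$. Then $\log|Q|=\tO(kL)$.

\emph{Step 3: the matrices.} We answer all queries in $Q$ by combining multiplicative weights \cite{hr} with Lemma~\ref{lem:search}. The resulting $\beta^{-2}$ rate for pure-DP query release is the subject of \cite{nu,fitz}, and we do not claim it as new.

Let $\zeta=\beta^2/16$. The states are the distributions $\pi$ on $U$ with $\pi\ge\zeta/|U|$, and the initial state is uniform. Write $\pi(\chi)$ for the mean of $\chi$ under $\pi$. The move associated with $\chi\in Q$ is
\[
\pi\ \mapsto\ (1-\zeta)\,\pi\cdot\Big(1+\frac\beta2\big(\chi-\pi(\chi)\big)\Big)+\frac\zeta{|U|},
\]
which again gives a state. The potential is the average of $\log\pi$ over the mapped records, so we may take $B=\log(|U|/\zeta)$. Suppose $\hE\chi-\pi(\chi)>\beta$. Using $\log(1+t)\ge t-t^2$ for $|t|\le1/2$ and $\log(1-\zeta)\ge-2\zeta$, the move increases the potential by more than
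\[
\frac{\beta^2}2-\frac{\beta^2}4-2\zeta=\frac{\beta^2}8 .
\]
Since $Q$ is closed under complements, a $(\beta^2/8)$-stable state answers every query within $\beta$.

By Lemma~\ref{lem:search} with budget $\eps$, such a state is found with probability at least $1-\eta/3$ once the second half has
\[
\frac{16\log(|U|/\zeta)\log(6|Q|/\eta)}{\beta^2\eps}=\tO\Big(\frac{k^3L}{\alpha^2\eps}\Big)
\]
records. This half is independent of the menu. By Hoeffding's inequality, with probability at least $1-\eta/3$, all its query averages are within $\beta$ of their expectations. Let the entries of $\hat c_\lambda$ be the corresponding values $\pi(\chi)$. Adding the rounding, sampling and release errors gives, for all mixtures $p$,
\begin{equation}\label{eq:table}
\|\hat c_p-c(f_p)\|_\infty\le3\beta=\alpha .
\end{equation}
Step 1 is $\eps$-DP in the first half. Given its output, Step 3 is $\eps$-DP in the second half and does not read the first. The whole release is therefore $\eps$-DP.

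\emph{Step 4: post-processing.} With probability at least $1-\eta$, both \eqref{eq:contain} and \eqref{eq:table} hold. This event does not depend on $\mathrm{Err}$, $\Delta$ or $\gamma$. Let $h$ attain $\mathrm{OPT}$. By the two inequalities, some mixture $p'$ has $\|\hat c_{p'}-c(h)\|_\infty\le2\alpha$. Hence
\[
\Delta(\hat c_{p'})\le\gamma+2\kappa\alpha\qquad\text{and}\qquad\mathrm{Err}(\hat c_{p'})\le\mathrm{OPT}+2\kappa\alpha .
\]
The offline problem is thus feasible, and every solution $p$ satisfies the same two bounds. By \eqref{eq:table}, passing from $\hat c_p$ to $c(f_p)$ adds at most $\kappa\alpha$ to each.
\end{proof}

\end{document}
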